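# Order Two Is the Computability Threshold for the Rényi Common Information of Many Gaussian Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Tan bounded the Rényi common information of order $1+s\in(1,2]$ of two finite sources by a single-letter expression. We determine at which finite orders above one this expression is exact for jointly Gaussian scalar sources with a nonsingular covariance matrix and an unrestricted number of terminals. For orders in $(1,2]$, it is exact for every such source and reduces to a convex program. For every finite order above two, it is strictly loose for some source, and so are its multi-letter versions up to any prescribed blocklength. Moreover, for every rational order above two, no algorithm computes the Rényi common information from the covariance matrix when the number of terminals is part of the input. The results hold for both the normalized and the unnormalized divergence. The negative results use the theorem $\mathsf{MIP}^*=\mathsf{RE}$.

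## I. Introduction

Yu and Tan [1], [2] defined the Rényi common information by measuring the error in Wyner's simulation problem [3] with a Rényi divergence. In [2], they proved a single-letter upper bound $\Gamma^{\rm UB}_{1+s}$ for two finite sources and $s\in(0,1]$. The case $s=\infty$ appears in [4].

Subsequent work has supported this expression at higher orders. Yu showed that it is tight for the doubly symmetric binary source at all finite orders above one [5]. At order $\infty$, he showed that it is tight for bivariate Gaussian sources [6] and for all pairs of finite sources [7].

Wyner's own formula extends to any number of terminals [8], and for Gaussian sources it is a determinant maximization problem [9, Theorem 25]. We ask whether $\Gamma^{\rm UB}_{1+s}$ extends in the same way. For Gaussian sources and finite $s>0$, the answer is yes precisely in the range $s\in(0,1]$ treated in [2].

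Let $\pi_X=\mathcal N(0,\Sigma)$ on $\mathbb R^k$ with $\Sigma\succ0$. Throughout, logarithms are natural and
$$s\in(0,\infty),\qquad r:=1/s,\qquad K:=\Sigma^{-1}.$$
In a code of rate $R$, a message $m$ is uniform on a set $\mathcal M$ of size $\lceil e^{nR}\rceil$. Terminal $j$ draws a vector in $\mathbb R^n$ from $P_{j|m}$, independently of the other terminals. The output is a $k\times n$ matrix with law
$$P_{X^n}=\frac1{|\mathcal M|}\sum_m\prod_{j=1}^kP_{j|m}.$$
Let $D_{1+s}(P\|Q)=\frac1s\log\int P^{1+s}Q^{-s}$. We write $T_{1+s}(\pi_X)$ for the infimum of rates at which $D_{1+s}(P_{X^n}\|\pi_X^n)\to0$ is possible. Using $\frac1nD_{1+s}$ instead defines $\widetilde T_{1+s}(\pi_X)\le T_{1+s}(\pi_X)$.

For a product distribution $P=\prod_jP_j$ on $(\mathbb R^\ell)^k$, define
$$\Phi(P):=-(1+r)\sum_jh(P_j)+\sup_{Q\in C(P_1,\dots,P_k)}\Big\{\mathbb E_Q\log\frac1{\pi_X^\ell}+r\,h(Q)\Big\}.$$
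Here $C(\cdot)$ is the set of couplings, and $\Phi(P):=\infty$ unless every $P_j$ has finite entropy and second moment. The $k$-terminal, $\ell$-letter form of the expression in [2] is
$$\Gamma^{\rm UB}_{1+s}(\pi_X^\ell):=\inf\ \mathbb E_W\,\Phi\Big(\prod_jP_{j|W}\Big),$$
where the infimum is over all representations of $\pi_X^\ell$ as a mixture of product distributions.

We also need a matrix version. Let $V=\operatorname{diag}(V_1,\dots,V_k)\succ0$ and $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_k)\succ K$ have real symmetric $\ell\times\ell$ blocks, where $K$ stands for $K\otimes I_\ell$. For matrices of any size, write $\tau:=\frac1\ell\operatorname{tr}$ and $\|A\|_1:=\tau|A|$. Define
$$f(V):=\log\det\Sigma-\tau\log V+\max_{G\succ0:\ G_{jj}=V_j}\big\{\tau[K(G-V)]+r\,\tau\log G-r\,\tau\log V\big\}\tag{1}$$
and
$$F(V,\Lambda):=\log\det\Sigma+k(r\log r-r)+\tau[(\Lambda-K)V]-(1+r)\tau\log V-r\,\tau\log(\Lambda-K).$$
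Lagrange duality for the concave maximization in (1) gives
$$f(V)=\min_\Lambda F(V,\Lambda),\qquad\text{with }\ r[(\Lambda-K)^{-1}]_{jj}=V_j\ \text{ at the minimizer}.\tag{2}$$

**Theorem 1 (Orders up to Two).** Let $s\in(0,1]$. For every $k$ and every $\Sigma\succ0$, the function $f$ with $\ell=1$ is convex on the set of diagonal matrices $0\prec V\preceq\Sigma$, and
$$\widetilde T_{1+s}(\pi_X)=T_{1+s}(\pi_X)=\Gamma^{\rm UB}_{1+s}(\pi_X)=\frac12\min_{V\text{ diagonal},\ 0\prec V\preceq\Sigma}f(V).\tag{3}$$

In particular, for rational $s\le1$ and rational $\Sigma$, these quantities can be computed to any accuracy.

**Theorem 2 (Orders above Two).** Let $s\in(1,\infty)$.

1) For every $\ell_0$, there are $k$ and a rational $\Sigma\succ0$ such that
$$\widetilde T_{1+s}(\pi_X)\le T_{1+s}(\pi_X)<\min_{\ell\le\ell_0}\frac1\ell\,\Gamma^{\rm UB}_{1+s}(\pi_X^\ell).$$

2) If $s$ is rational, no algorithm takes $k$, a rational $\Sigma\succ0$ and a rational $\epsilon>0$, and returns $T_{1+s}(\pi_X)$ to within $\epsilon$. The same is true of $\widetilde T_{1+s}(\pi_X)$.

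*Remark 1.* Statement 2) excludes every computable replacement for (3), however many auxiliary variables or letters it uses. Our examples have a very large and unbounded number of terminals. We do not claim uncomputability for any fixed $k$.

For symmetric sources, (3) becomes a one-dimensional problem.

**Corollary 1.** Suppose that $k\ge2$, all variances are one, and all correlations equal $\rho\in[0,1)$. For $s\in(0,1]$,
$$2T_{1+s}(\pi_X)=\log\frac{1+(k-1)\rho}{1-\rho}+\max_{-1<g<\frac1{k-1}}\Big\{\frac{k(k-1)\rho g}{1+(k-1)\rho}+\frac1s\log\big[(1+g)^{k-1}(1-(k-1)g)\big]\Big\}.$$

*Proof.* By convexity and symmetry, we may take $V=dI$ with $d\le1-\rho$. By (10) below, $f$ decreases in $d$ on this range. By concavity and symmetry, the optimal $G$ in (1) has a single correlation coefficient $-g$. ∎

Sections II and III give upper and lower bounds valid for all finite $s$. Section IV shows that they meet when $s\le1$, because a dual problem is then convex.

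Section V treats $s>1$. We construct clusters of terminals that have two equally good noise variances. Over a block of letters, each cluster chooses a subspace on which to use the larger variance. The source is designed so that a certain rate is achievable exactly when these subspaces can encode a perfect strategy for a nonlocal game. This is undecidable by [10].

## II. Upper Bound

As in [2], [4], the terminals use truncated distributions. The new difficulty is that we need noise covariances that violate $V\preceq\Sigma\otimes I_\ell$. The following lemma hides the excess variance by a random rotation. It is proved in Appendix A. All projections in this paper are orthogonal.

**Lemma 1.** Let $P_1,\dots,P_k$ be real $\ell\times\ell$ projections with $\tau P_j\le\theta$ and $\sum_jP_j\preceq\Delta I$. Assume $\rho,\Delta\ge1$ and $\rho^2\theta\Delta\le1/100$. For $n$ divisible by $\ell$, let $P_j^{(n)}$ be the $n\times n$ block diagonal matrix whose first $k$ blocks are zero and whose other blocks are $P_j$. Let $\tilde Z$ have independent rows $\tilde Z_j\sim\mathcal N(0,\rho P_j^{(n)})$, and let $O$ be an independent Haar orthogonal $n\times n$ matrix.

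For every $\epsilon>0$ and all large $n$, there is a random $k\times n$ matrix $\tilde W$, independent of $(\tilde Z,O)$, such that:

1) $\tilde W$ vanishes outside its first $k$ columns, and $\tilde W\tilde W^\top/n\to I-\rho\operatorname{diag}(\tau P_j)$ uniformly.

2) The law of $(\tilde W+\tilde Z)O$, restricted to the event $\{|\tilde Z_j|^2\le2\rho\theta n\ \forall j\}$, is at most $1+\epsilon$ times the standard Gaussian law.

**Lemma 2 (Achievability).** Let $H\subseteq\{1,\dots,k\}$, possibly empty, and let $d_j>0$, $0<c\le\rho$ and $\Delta\ge1$. Put $V_j=d_jI+\rho P_j$, where the $P_j$ are projections and $P_j=0$ for $j\notin H$. Assume
$$\operatorname{diag}(d_j+c\,1\{j\in H\})\preceq\Sigma,\qquad\tau P_j\le\theta,\qquad\sum_jP_j\preceq\Delta I,\qquad(\rho/c)^2\theta\Delta\le\frac1{100}.$$
Then $2T_{1+s}(\pi_X)\le F(V,\Lambda)$ for every block diagonal $\Lambda\succ K$.

*Proof.* Letters can be discarded, so we may assume that $\ell$ divides $n$. Block matrices act on length-$n$ vectors one block at a time. Fix $\epsilon>0$.

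*Construction.* Apply Lemma 1 to the rows in $H$, with $\rho/c$ and $\epsilon/2$ in place of $\rho$ and $\epsilon$. Set the other rows of $\tilde W$ and $\tilde Z$ to zero. Independently, let $W'$ and $Z'$ have i.i.d. centered Gaussian columns with covariances $\Sigma-\operatorname{diag}(d_j+c1\{j\in H\})$ and $\operatorname{diag}(d_j)$, respectively. Put
$$W=W'+\sqrt c\,\tilde W,\qquad Z=Z'+\sqrt c\,\tilde Z,\qquad X^n=(W+Z)O.$$
The matrix $(W'+Z')O$ is Gaussian and independent of $(\tilde W,\tilde Z,O)$. Hence, on the event in Lemma 1, the law of $X^n$ is at most $(1+\epsilon/2)\pi_X^n$.

Let $\omega=(W,O)$, conditioned on $\|WW^\top/n-\Sigma+\operatorname{diag}(\tau V_j)\|\le\epsilon$. Given $\omega$, terminal $j$ conditions its noise on its own part of the event in Lemma 1 and on
$$\log p_j(Z_j)\le-\tfrac n2\tau\log(2\pi eV_j)+\epsilon n,$$
$$\langle Z_j,\Lambda_jZ_j\rangle\le n\tau[\Lambda_jV_j]+\epsilon n,\qquad\max_i|\langle W_i,Z_j\rangle|\le\epsilon n.$$
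Here $p_j$ is the unconditioned density of $Z_j$. All these events have probability tending to one, uniformly in the retained $\omega$. We thus obtain product distributions $P_\omega$ with
$$\mathbb E\,P_\omega\le(1+\epsilon)\pi_X^n\tag{4}$$
for large $n$.

*One component.* Put $F_0=\log\det\Sigma+\tau[(\Lambda-K)V]-\tau\log V$. On the support of $P_\omega$, the conditioning gives
$$\log P_\omega\le-\tfrac n2\tau\log(2\pi eV)+O(\epsilon n),$$
$$\log\frac{P_\omega}{\pi_X^n}\le\tfrac n2F_0-\tfrac12\langle Z,(\Lambda-K)Z\rangle+O(\epsilon n).$$
A Gaussian integral over $Z$ now yields
$$D_{1+s}(P_\omega\|\pi_X^n)\le\tfrac n2F(V,\Lambda)+O(\epsilon n).\tag{5}$$

*Random coding.* Draw $\omega_m$, $m\in\mathcal M$, independently. Let $L_m=P_{\omega_m}/\pi_X^n$, and let $\bar L$ be their average. From $(a+b)^s\le(1+\epsilon)a^s+C_\epsilon b^s$ and independence, we have pointwise
$$\mathbb E\bar L^{1+s}=\mathbb E[L_1\bar L^s]\le(1+\epsilon)\,\mathbb EL_1\,\mathbb E\bar L^s+C_\epsilon|\mathcal M|^{-s}\,\mathbb EL_1^{1+s}.$$
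Let $u_n=\int\mathbb E\bar L^{1+s}\,d\pi_X^n\in[1,\infty)$. If $2R>F(V,\Lambda)$ and $\epsilon$ is small, then (4), (5) and Jensen's inequality give
$$u_n\le(1+\epsilon)^2u_n^{s/(1+s)}+o(1).$$
Thus $\limsup u_n\le(1+\epsilon)^{2(1+s)}$. Some codebook has divergence at most $r\log u_n$. Letting $\epsilon$ tend to zero slowly completes the proof. ∎

## III. Lower Bound

Given $\mu\in[0,\infty)^k$, put $C_j:=\Lambda_j-(K_{jj}-\mu_j)I$ and
$$\Psi(\Lambda):=\min_V\Big\{F(V,\Lambda)+\sum_j\mu_j\tau V_j\Big\}=c_K+(1+r)\sum_j\tau\log C_j-r\,\tau\log(\Lambda-K).\tag{6}$$
Here $c_K=\log\det\Sigma+k[1+r\log r-(1+r)\log(1+r)]$, and the minimizer is $V_j=(1+r)C_j^{-1}$. Let $\psi_\ell$ be the infimum of $\Psi$ over $\Lambda\succ K$ with blocks of size $\ell$.

For centered distributions $P_j$ on $\mathbb R^\ell$ with finite entropies and second moments, define
$$\Pi(P):=\sup_{Q\in C(P_1,\dots,P_k)}\Big\{\mathbb E_Q\sum_{i\ne j}K_{ij}\langle X_i,X_j\rangle-2rD(Q\|P)\Big\},$$
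$$\mathcal L(P):=\Pi(P)+\sum_j\big(\mu_j\mathbb E|X_j|^2-2h(P_j)\big).$$

**Lemma 3.** If all $\mu_j>0$, then $\mathcal L$ has a Gaussian minimizer among centered product distributions.

This lemma is a variant of the Gaussian saturation theorems of Nakamura and Tsuji [11] and Courtade and Wang [12]. Appendix B proves it by the doubling argument of Geng and Nair [13], in the centered form used in [12].

**Lemma 4 (Converse).** Let $\mu\in[0,\infty)^k$, and suppose that $\sum_j\mu_jd_j\le\beta$ whenever $0\prec\operatorname{diag}(d_j)\preceq\Sigma$. Then
$$\frac2\ell\,\Gamma^{\rm UB}_{1+s}(\pi_X^\ell)\ge\psi_\ell-\beta,\qquad2\widetilde T_{1+s}(\pi_X)\ge\inf_\ell\psi_\ell-\beta.\tag{7}$$

*Proof.* Let $P^\circ$ be $P$ translated to have mean zero. Since $h(Q)=\sum_jh(P_j)-D(Q\|P)$,
$$\Phi(P)=D(P\|\pi_X^\ell)+\tfrac12\Pi(P^\circ).$$
For Gaussian marginals, Gaussian couplings are optimal by the maximum entropy principle, so $\Pi/\ell$ is the maximum in (1). Lemma 3 and (2) therefore give, for every $P$,
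$$\frac2\ell\Phi(P)\ge\psi_\ell+\frac1\ell\mathbb E_P\operatorname{tr}(KXX^\top)-k-\frac1\ell\sum_j\mu_j\operatorname{tr}\operatorname{Cov}(P_j).\tag{8}$$
If some $\mu_j$ vanish, apply (8) with $\mu_j+\epsilon$, use that $\psi_\ell$ is nondecreasing in $\mu$, and let $\epsilon\downarrow0$.

Now average (8) over a mixture. Put $\hat\Sigma=\mathbb E[XX^\top]/\ell$, and let $d_j$ be the average of $\operatorname{tr}\operatorname{Cov}(P_j)/\ell$. Conditional independence gives $\operatorname{diag}(d_j)\preceq\hat\Sigma$. If the mixture is $\pi_X^\ell$, then $\hat\Sigma=\Sigma$, which proves the first inequality in (7).

For a code, write $P_m=\prod_jP_{j|m}$. As in [2, Lemmas 2 and 3],
$$\log|\mathcal M|+D_{1+s}(P_{X^n}\|\pi_X^n)\ge\frac1{|\mathcal M|}\sum_mD_{1+s}(P_m\|\pi_X^n)\ge\frac1{|\mathcal M|}\sum_m\Phi(P_m).$$
The first step uses $(\sum_m a_m)^{1+s}\ge\sum_m a_m^{1+s}$ and Jensen's inequality. The second is Jensen's inequality under a coupling $Q$. Moreover,
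$$D(\mathcal N(0,\hat\Sigma)\|\pi_X)\le\tfrac1nD(P_{X^n}\|\pi_X^n)\le\tfrac1nD_{1+s}(P_{X^n}\|\pi_X^n).$$
A vanishing normalized divergence thus forces $\hat\Sigma\to\Sigma$. Averaging (8) with $\ell=n$ proves the second inequality. ∎

## IV. Proof for Case $s\in(0,1]$

Here $r\ge1$. Fix a diagonal matrix $0\prec V^0\preceq\Sigma$. After rescaling the terminals, we may assume that $V^0=I$, so that $K\preceq I$. Let $\Lambda^0$ attain (2) at $V^0$. Then $[(\Lambda^0-K)^{-1}]_{jj}=1/r$.

Every positive definite matrix $A$ satisfies $A_{jj}(A^{-1})_{jj}\ge1$. Hence $\Lambda^0_j\ge K_{jj}+r>1$. This is the only use of $s\le1$. It follows that $\Lambda^0-K\succeq\Lambda^0-I\succ0$. Inverting and comparing diagonal entries gives $\Lambda_j^0\le1+r$. Consequently,
$$M:=K+(1+r)I-\Lambda^0\succ0,\qquad\mu_j:=M_{jj}>0.$$

For this $\mu$ and any block size $\ell$, we have $\Lambda-K=C-M$ with $C=\operatorname{diag}(C_j)$. Thus
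$$\Psi(\Lambda)=c_K-\tau\log C^{-1}-r\,\tau\log\big(I-M^{1/2}C^{-1}M^{1/2}\big),$$
which is convex in the block diagonal matrix $C^{-1}$. By (6), the derivative of $\Psi$ in $\Lambda_j$ is proportional to $(1+r)C_j^{-1}-r[(\Lambda-K)^{-1}]_{jj}$. This vanishes at $\Lambda^0\otimes I_\ell$, where $C=(1+r)I$. That point is therefore a global minimizer, and
$$\psi_\ell=f(I)+\sum_j\mu_j\qquad\text{for every }\ell.\tag{9}$$
Taking $\ell=1$ gives
$$f(V)\ge f(I)-\sum_j\mu_j(V_j-1)\qquad\text{for all diagonal }V\succ0.\tag{10}$$
So $f$ has a supporting hyperplane at every feasible point, and is convex on the feasible set.

The minimum in (3) exists, because $f$ is continuous and $f(V)\ge\log(\det\Sigma/\det V)$. Take $V^0$ to be a minimizer. For feasible $V$,
$$F(V,\Lambda^0)\ge f(V)\ge f(I)=F(I,\Lambda^0).$$
The gradient of $F(\cdot,\Lambda^0)$ at $I$ is $-\mu$. Hence $\sum_j\mu_jV_j\le\sum_j\mu_j=:\beta$ for all feasible $V$.

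By Lemma 4 and (9), both $\widetilde T_{1+s}$ and $\Gamma^{\rm UB}_{1+s}$ are at least $f(I)/2$. Lemma 2 with $H=\emptyset$ gives $T_{1+s}\le f(I)/2$. Finally, choosing $W\sim\mathcal N(0,\Sigma-I)$ and $P_{j|W}=\mathcal N(W_j,1)$ gives $\Gamma^{\rm UB}_{1+s}\le f(I)/2$. This proves Theorem 1. ∎

## V. Proof for Case $s\in(1,\infty)$

Here $0<r<1$. We state two auxiliary lemmas, construct the source, analyze $\Psi$, and complete the reduction. Statements about computability assume that $r$ is rational.

### A. Two Auxiliary Lemmas

Assign a real $\ell\times\ell$ projection $P_v$ to each vertex of a hypergraph with edge set $\mathcal E$. The *defect* of the assignment is
$$\sum_{e\in\mathcal E}\Big\|\sum_{v\in e}P_v-I\Big\|_1.$$
An assignment with defect zero is an *exact cover*. Such assignments are standard in the study of contextuality [14]. Appendix C derives the next lemma from [10].

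**Lemma 5.** From a Turing machine and an integer $L\ge1$, one can compute a hypergraph without isolated vertices such that:

1) All edges have the same size, and their number does not depend on $L$.

2) If the machine halts, there is an exact cover with $\tau P_v\le1/L$ for all $v$.

3) Otherwise, the defect is bounded away from zero, uniformly in $\ell$.

Fix an even integer $N\ge4e^{73}$. For $\nu\in[\frac1{2N},\frac1N]$, $p>0$ and $b\ge r\nu/3$, define
$$\phi(b):=(1+r)\log(b+\nu)-r\log b,$$
$$U(b):=N\phi(\max\{b,r\nu\})-r\log\Big(1+\frac1b\Big)+\frac p{1+b}.$$

**Lemma 6.** For each such $\nu$, there is $p\in[72N,p_{\max}]$ for which $U$ has exactly two global minimizers, $b_-\in(r\nu,1)$ and $b_+>8$. The bound $p_{\max}$ does not depend on $\nu$. The numbers $p$ and $b_\pm$ are computable from $\nu$.

The proof is in Appendix D. We write $y_\pm:=1/(1+b_\pm)$.

### B. Construction of the Source

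*Constants.* Choose rationals $r<t_1<t_0<1$. This is the step that is impossible for $s\le1$. For $i\in\{0,1\}$, put $\bar\mu_i=1+r-t_i$ and $\bar q_i=t_i(t_i-r)$.

The function $t(1+r-t)/(t-r)$ is strictly decreasing on $(r,1)$. We can therefore choose rationals $\gamma_1\in(0,t_1)$ and $\gamma_0\in(t_0,1)$, close to $t_1$ and $t_0$, with $\bar\mu_0\gamma_0^2/\bar q_0<\bar\mu_1\gamma_1^2/\bar q_1$. Then choose positive integers $w_0,w_1$ such that
$$\frac{\bar q_1}{\bar q_0}<\frac{w_0(1/t_0-1/\gamma_0)}{w_1(1/\gamma_1-1/t_1)}<\frac{\bar\mu_1\gamma_1^2}{\bar\mu_0\gamma_0^2}.$$
These two inequalities are equivalent to
$$\sum_i\frac{w_i\bar q_i}{\gamma_i}<\sum_i\frac{w_i\bar q_i}{t_i},\qquad\Theta:=\frac{\sum_iw_i\bar\mu_i\gamma_i^2/t_i}{\sum_iw_i\bar\mu_i\gamma_i}<1.\tag{11}$$
Put $\lambda=r/(1-\Theta)$.

*The hypergraph.* Given a Turing machine, let $m$ be the number of edges in Lemma 5. Take
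$$L=100\,(48N)^2Nm,\tag{12}$$
and let $A$ be the resulting edge size. For each vertex $v$, let $\mathcal E_v$ be the set of edges containing it. Choose a computable orthonormal basis $\zeta_{v,1},\zeta_{v,2},\dots$ of $\mathbb R^{\mathcal E_v}\subseteq\mathbb R^{\mathcal E}$ whose first vector is constant on $\mathcal E_v$. We index all these vectors by $a$. Then $\sum_a\zeta_a\zeta_a^\top=AI$.

*Parameters.* Let $\omega\in(0,1/2)$ be a small rational. Apply Lemma 6 with $\nu=(1-\omega)/N$, and put
$$\Omega=p/\omega,\qquad\sigma=\Omega-r-p(Ay_++y_--y_+).$$
Let $n_0$ be an integer within one of $\sigma/\big(2\sum_iw_i(t_i-r)\big)$. Define
$$k_i=2mw_in_0,\qquad\vartheta_i=\frac{\bar\mu_i\gamma_i^2/t_i}{\sum_lk_l\bar\mu_l\gamma_l},\qquad b_i=t_i+\varepsilon,\qquad q_i=b_i(b_i-r-\lambda\vartheta_i),$$
where $\varepsilon$ solves the linear equation $\sum_ik_i(b_i-r-\lambda\vartheta_i)=m\sigma$. Thus
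$$\sum_ik_i\vartheta_i=\Theta,\qquad\frac1m\sum_i\frac{k_iq_i}{b_i}=\sigma.\tag{13}$$

*Terminals.* We specify a block diagonal matrix $K^0$, a matrix $Z$ with columns $z_j\in\mathbb R^{\mathcal E}$, and two vectors $\eta,\xi$.

- For each $a$, there is a *cluster* of $N$ terminals. Its block of $K^0$ is $2I-uu^\top$, where $u=(1,\dots,1)^\top/\sqrt N$. Its terminals have $z_j=\sqrt{p/N}\,\zeta_a$ and $\eta_j=\xi_j=0$.
- For each edge $e$, type $i\in\{0,1\}$ and sign $\pm$, there are $w_in_0$ *auxiliary* terminals. For these, $z_j$ is $\sqrt{q_i}$ times the coordinate vector of $e$, and
$$\eta_j=\pm\sqrt{\vartheta_ib_i},\qquad\xi_j=\pm\sqrt{1+r-b_i+q_i/\Omega+\vartheta_ib_i}.$$
Each has a $1\times1$ block of $K^0$ equal to $\kappa_i:=1-\langle\eta,\xi\rangle\,\eta_j/\xi_j$.

As $\omega\downarrow0$, we have $n_0\to\infty$, $\sigma/\Omega\to1$, and $\varepsilon,\vartheta_i=O(1/n_0)$. Hence $b_i\to t_i$, $q_i\to\bar q_i$, $\xi_j^2\to\bar\mu_i$ and $1-\kappa_i\to\gamma_i$. By (11) and (13), all sufficiently small $\omega$ satisfy
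$$r<b_i<1,\qquad q_i>0,\qquad0<\kappa_i<1,\qquad\frac{pA}2+\frac1m\sum_i\frac{k_iq_i}{1-\kappa_i}<\Omega.\tag{14}$$
These inequalities are strict, so such an $\omega$ can be found by search. Fix it, and define
$$K:=K^0+\Omega^{-1}Z^\top Z+\eta\eta^\top\succ0,\qquad\mu_j:=\xi_j^2,\qquad\beta:=|\xi|^2.$$

The signs give $Z\xi=0$, and the definition of $\kappa_i$ then gives $K\xi=\xi$. If $\operatorname{diag}(d_j)\preceq\Sigma$, it follows that $\sum_j\mu_jd_j\le\xi^\top\Sigma\xi=\beta$. So Lemma 4 applies.

Let $\hat V$ be diagonal, with entries $1/3$ on cluster terminals and $1$ on auxiliary terminals. We claim that
$$\hat V\preceq\Sigma.\tag{15}$$
Indeed, $J:=\hat V^{-1}-K^0$ is positive definite and $J^{-1}\eta=\xi/\langle\eta,\xi\rangle$. Therefore $\eta^\top J^{-1}\eta=1$ and $ZJ^{-1}\eta=0$. The last inequality in (14) says that $ZJ^{-1}Z^\top\prec\Omega I$. Together these give $\Omega^{-1}Z^\top Z+\eta\eta^\top\preceq J$, which is (15).

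### C. Minimizers of the Dual Function

Write $B_j=\Lambda_j-2I$ for cluster terminals and $B_j=\Lambda_j-\kappa_iI$ for auxiliary terminals. The matrices in (6) are then, respectively,
$$C_j=B_j+\nu I\qquad\text{and}\qquad C_j=B_j+(1+r-b_i)I.$$

**Lemma 7.** Any $\Lambda\succ K$ can be modified, keeping $\Lambda\succ K$ and the block size and without increasing $\Psi$, so that $B_j\succeq(r\nu/3)I$ for all cluster terminals.

*Proof.* Split each cluster into pairs, and treat one pair $\{1,2\}$ at a time. Its principal block in $\Lambda-K$ is
$$\mathcal P=\begin{pmatrix}C_1&\nu I\\ \nu I&C_2\end{pmatrix}.$$
Let $x_i<1/\nu$ be the singular values of $C_1^{-1/2}C_2^{-1/2}$, in decreasing order. Then
$$(1+r)\log\det(C_1C_2)-r\log\det\mathcal P=\sum_i\big[-2\log x_i-r\log(1-\nu^2x_i^2)\big].\tag{16}$$
The bracket is minimized at $x^*=1/(\nu\sqrt{1+r})$.

Put $E=(C_1^{-1}+C_2^{-1})/2$. The singular value inequality $2s_i(X^\top Y)\le s_i(XX^\top+YY^\top)$ of Bhatia and Kittaneh [15] shows that $x_i$ is at most the $i$-th largest eigenvalue of $E$. Replace that eigenvalue by $\min\{x_i,x^*\}$, for each $i$, to obtain $E'\preceq E$. Now replace both $C_1$ and $C_2$ by $E'^{-1}$. The new $\mathcal P$ is positive definite, and (16) does not increase.

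The two terminals have identical entries of $K$ with every other terminal. Hence the Schur complement of $\mathcal P$ in $\Lambda-K$ depends on $\mathcal P$ only through $\iota^\top\mathcal P^{-1}\iota$, where $\iota=(I,I)^\top$, and it is decreasing in that matrix. Since $\mathcal P\preceq\operatorname{diag}(C_1,C_2)+\frac\nu2\iota\iota^\top$,
$$\iota^\top\mathcal P^{-1}\iota\succeq2(E^{-1}+\nu I)^{-1}\succeq2(E'^{-1}+\nu I)^{-1}.$$
The right side is the value after the replacement. So the Schur complement does not decrease, and $\Psi$ does not increase. Finally, the new $B_j$ are at least $\nu(\sqrt{1+r}-1)I\succeq(r\nu/3)I$. ∎

**Lemma 8.** There is a number $\psi^*$, computable from the machine, with the following properties.

1) $\Psi\ge\psi^*$ for every block size.

2) Given an exact cover, set $P_a=P_v$ for every $a$ belonging to $v$. Take $B_j=b_-P_a+b_+(I-P_a)$ on cluster $a$, and $B_j=b_iI$ on auxiliary terminals of type $i$. Then $\Lambda\succ K$ and $\Psi(\Lambda)=\psi^*$.

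3) If $\Psi(\Lambda)\to\psi^*$ along a sequence, with possibly varying block sizes, then there are assignments of the same sizes whose defects tend to zero.

*Proof.* 1) Apply Lemma 7. For each cluster, put $\bar B_a=\big(\frac1N\sum_{j\in a}B_j^{-1}\big)^{-1}$. The block of $\Lambda-K^0$ on this cluster is $\operatorname{diag}(B_j)+uu^\top\otimes I$. Its determinant is $\det(I+\bar B_a^{-1})\prod_{j\in a}\det B_j$. By the Woodbury identity,
$$S:=Z(\Lambda-K^0)^{-1}Z^\top=p\sum_a\zeta_a\zeta_a^\top\otimes(I+\bar B_a)^{-1}+\sum_{j\text{ aux}}z_jz_j^\top\otimes B_j^{-1},\tag{17}$$
$$S':=\eta^\top(\Lambda-K^0)^{-1}\eta=\sum_{j\text{ aux}}\eta_j^2B_j^{-1}.$$

The ratio $\det(\Lambda-K)/\det(\Lambda-K^0)$ is the determinant of a positive definite matrix with diagonal blocks $I-S/\Omega$ and $I-S'$. Its off-diagonal block is proportional to $Z(\Lambda-K^0)^{-1}\eta$. Fischer's inequality gives
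$$\tau\log(\Lambda-K)\le\tau\log(\Lambda-K^0)+\tau\log(I-S/\Omega)+\tau\log(I-S').\tag{18}$$
With $g(t):=t-r\log t$, we also have
$$-r\,\tau\log(I-S/\Omega)=m(r\log\Omega-\Omega)+\tau g(\Omega I-S)+\tau S,$$
$$-r\,\tau\log(I-S')\ge-r\log(1-\Theta)+\lambda(\tau S'-\Theta).$$

Substitute these into (6), and distribute $\tau S$ and $\lambda\tau S'$ among the terminals. Cluster $a$ contributes
$$\sum_{j\in a}\tau\phi(B_j)-r\,\tau\log(I+\bar B_a^{-1})+p\,\tau\big[(I+\bar B_a)^{-1}\big]\ \ge\ \tau U(\bar B_a).$$
To see the inequality, note that $\phi(1/x)=(1+r)\log(1+\nu x)-\log x$ is convex up to its global minimizer $x=1/(r\nu)$. So $x\mapsto\phi(\max\{1/x,r\nu\})$ is a convex minorant, and the trace of a convex function of a symmetric matrix is convex.

An auxiliary terminal of type $i$ contributes $\tau U_i(B_j)$, where
$$U_i(b)=(1+r)\log(b+1+r-b_i)-r\log b+\frac{b_i(b_i-r)}b.$$
This function is strictly convex in $\log b$ and stationary at $b_i$. Altogether,
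$$\Psi(\Lambda)\ge c'+\tau g(\Omega I-S)+\sum_a\tau U(\bar B_a)+\sum_{j\text{ aux}}\tau U_{i(j)}(B_j),\tag{19}$$
where $c'=c_K+m(r\log\Omega-\Omega)-r\log(1-\Theta)-\lambda\Theta$. Since $g$ is minimized at $r$, Statement 1) holds with
$$\psi^*:=c'+m\,g(r)+\sum_aU(b_+)+\sum_ik_iU_i(b_i).$$

2) An exact cover satisfies
$$\sum_a\zeta_a\zeta_a^\top\otimes P_a=\bigoplus_{e\in\mathcal E}\ \sum_{v\in e}P_v=I.\tag{20}$$
By (13) and (17), $S=(\Omega-r)I$ and $S'=\Theta I$. The signs give $Z(\Lambda-K^0)^{-1}\eta=0$. Hence $\Lambda\succ K$, and every inequality in the proof of Statement 1) is an equality for this $\Lambda$.

3) Apply Lemma 7 along the sequence. Every term in (19) then tends to its minimum. For each $\epsilon>0$, there is $C_\epsilon$ such that, on the respective domains,
$$|t-r|\le\epsilon+C_\epsilon\big(g(t)-g(r)\big),\qquad\Big|\frac1b-\frac1{b_i}\Big|\le\epsilon+C_\epsilon\big(U_i(b)-U_i(b_i)\big),$$
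$$\min_\pm\Big|\frac1{1+b}-y_\pm\Big|\le\epsilon+C_\epsilon\big(U(b)-U(b_+)\big).$$
These follow from the location of the minimizers, the compactness of sublevel sets, and the linear growth of $g$ in $t$ and of $U_i$ in $1/b$.

Apply the three bounds to eigenvalues. In the norm $\|\cdot\|_1$, we obtain
$$S-(\Omega-r)I\to0,\qquad B_j^{-1}-b_{i(j)}^{-1}I\to0,\qquad(I+\bar B_a)^{-1}-y_+I-(y_--y_+)P_a\to0,$$
where $j$ is auxiliary and $P_a$ is a spectral projection of $\bar B_a$. By (13) and (17),
$$\Big\|\sum_a\zeta_a\zeta_a^\top\otimes P_a-I\Big\|_1\to0.$$
Now sum the blocks in row $e$. Every $\zeta_{v,l}$ with $l>1$ is orthogonal to the all-ones vector, whereas $\zeta_{v,1}\zeta_{v,1}^\top$ maps that vector to the indicator of $\mathcal E_v$. Hence $\|\sum_{v\in e}P_{(v,1)}-I\|_1\to0$ for every $e$. ∎

### D. Completing the Reduction

Suppose that the machine halts. Take the exact cover from Lemma 5, the matrix $\Lambda$ from Statement 2) of Lemma 8, and $V_j=(1+r)C_j^{-1}$. On auxiliary terminals, $V_j=I$. On cluster $a$, $V_j=dI+\rho P_a$, where
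$$d=\frac{1+r}{b_++\nu}\le\frac14,\qquad\rho=\frac{1+r}{b_-+\nu}-d\in\Big[\frac14,4N\Big].$$

A partial trace of (20) gives $\sum_aP_a=mI$. By (12) and (15), Lemma 2 applies with $H$ the set of cluster terminals, $c=1/12$, $\theta=1/L$ and $\Delta=Nm$. Since $\mu$ vanishes on $H$, we have $\sum_j\mu_j\tau V_j=\beta$, and so $F(V,\Lambda)=\psi^*-\beta$.

The entries of $K$ are computable but need not be rational. For rational $\delta>0$, compute a rational symmetric matrix $K_\delta$ with $K\preceq K_\delta\preceq(1+\delta)K$, and let $\pi_\delta=\mathcal N(0,K_\delta^{-1})$. Lemma 2 applies to $\pi_\delta$ with $V/(1+\delta)$ and $(1+\delta)\Lambda$. Using $\tau[KV]\le k$, we obtain
$$2T_{1+s}(\pi_\delta)\le\psi^*-\beta+2k\delta\qquad\text{if the machine halts}.\tag{21}$$

For any machine, apply Lemma 4 to $\pi_\delta$ with the multipliers $\mu_j+(K_\delta-K)_{jj}$. The matrices $C_j$ are unchanged, so $\Psi$ decreases by at most $k\delta$. Feasible variances satisfy $d_j\le1/K_{jj}$, so $\beta$ increases by at most $k\delta$. With $\psi_\ell$ still referring to $K$, this gives
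$$\frac2\ell\Gamma^{\rm UB}_{1+s}(\pi_\delta^\ell)\ge\psi_\ell-\beta-2k\delta,\qquad2\widetilde T_{1+s}(\pi_\delta)\ge\inf_\ell\psi_\ell-\beta-2k\delta.\tag{22}$$

*Proof of Statement 2) of Theorem 2.* If the machine does not halt, Lemmas 5 and 8 give $\inf_\ell\psi_\ell>\psi^*$. By (21) and (22), the machine therefore fails to halt if and only if
$$2T_{1+s}(\pi_\delta)>\psi^*-\beta+2k\delta\qquad\text{for some rational }\delta>0.$$
The same equivalence holds for $\widetilde T_{1+s}$. An algorithm approximating either quantity would make the set of non-halting machines recursively enumerable, which is impossible.

*Proof of Statement 1) of Theorem 2.* The existence of an exact cover of size at most $\ell_0$ is decidable by Tarski's theorem. The hypergraph chosen through (12) does not depend on $s$. Hence some halting machine has no exact cover of size at most $\ell_0$, since otherwise this test would decide the halting problem.

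For such a machine, compactness bounds the defect away from zero in every size $\ell\le\ell_0$. Lemma 8 then gives $\min_{\ell\le\ell_0}\psi_\ell>\psi^*$. The claim follows from (21) and (22) with $\delta$ small. ∎

## Appendix A: Proof of Lemma 1

We give symmetric $k\times k$ matrices the Frobenius norm $|\cdot|$, and write $\|\cdot\|$ for the operator norm. Put $S=(\tilde Z\tilde Z^\top-\mathbb E\tilde Z\tilde Z^\top)/\sqrt n$.

For symmetric $t$, the variable $\langle t,S\rangle$ is a centered quadratic form in a standard Gaussian vector. Its matrix $\mathcal A=\frac\rho{\sqrt n}[t_{ij}P_i^{(n)}P_j^{(n)}]_{i,j}$ satisfies $\|\mathcal A\|\le\rho\|t\|/\sqrt n$ and $|\mathcal A|^2\le\rho^2\theta|t|^2$. Since $-x-\frac12\log(1-2x)\le2x^2$ for $|x|\le1/4$,
$$\mathbb E\,e^{\langle t,S\rangle}\le e^{|t|^2/50}\qquad\text{if }\ \rho\|t\|\le\sqrt n/4.\tag{23}$$
By the central limit theorem, $S$ converges in law to a centered Gaussian with covariance operator $\mathcal V\preceq\mathrm{Id}/50$.

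Let $\varphi$ be the density of $\mathcal N(0,2\,\mathrm{Id}-\mathcal V)$. Independently, let $\Xi$ have this law conditioned on $|\Xi|\le M$, with $M$ so large that its density is at most $(1+\epsilon/2)\varphi$. Let the first $k$ columns of $\tilde W$ be $(nI-\mathbb E\tilde Z\tilde Z^\top+\sqrt n\,\Xi)^{1/2}$, and let the others be zero. Statement 1) follows.

Since $\tilde W\tilde Z^\top=0$, the Gram matrix of $(\tilde W+\tilde Z)O$ is $nI+\sqrt n(S+\Xi)$. Given its Gram matrix, this random matrix is uniform on an orbit of the orthogonal group, as is a standard Gaussian matrix. It therefore suffices to compare the laws of the Gram matrices.

Let $p_n$ be the density of $S+\Xi$ restricted to the stated event. On that event, the Cauchy–Schwarz inequality gives
$$\Big|\sum_ja_j\tilde Z_j\Big|^2=\Big|\sum_jP_j^{(n)}a_j\tilde Z_j\Big|^2\le\Delta\sum_ja_j^2|\tilde Z_j|^2\le2\rho\theta\Delta n|a|^2.$$
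For large $n$, $p_n$ is thus supported on $\|t\|\le3\rho\theta\Delta\sqrt n$, where (23) applies. By the Chernoff bound,
$$p_n(t)\le C\Pr(|S-t|\le M)\le C\exp\big(-\tfrac{49}{50}|t|^2+M|t|\big).$$

The corresponding density for a standard Gaussian matrix is the rescaled Wishart density
$$w_n(t)=w_n(0)\det(I+t/\sqrt n)^{(n-k-1)/2}\,e^{-\sqrt n\operatorname{tr}t/2}.$$
By Stirling's formula, it converges locally uniformly to the density $w$ of $\mathcal N(0,2\,\mathrm{Id})$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we have $w_n(t)\ge c\,e^{-|t|^2/2}$ on the support of $p_n$, with $c>0$ independent of $n$. Hence $p_n\le w_n$ outside a fixed ball.

Inside that ball, $p_n(t)\le(1+\epsilon/2)\,\mathbb E\varphi(t-S)$, and $\mathbb E\varphi(t-S)\to w(t)$ uniformly. So $p_n\le(1+\epsilon)w_n$ everywhere for large $n$. ∎

## Appendix B: Proof of Lemma 3

*A minimizer exists.* The product coupling shows that $\Pi\ge0$. By the maximum entropy principle, $\mathcal L$ is bounded below and its sublevel sets have bounded second moments. It suffices to prove lower semicontinuity along weakly convergent sequences $P^{(t)}\to P$ with bounded second moments. Such sequences converge in the Wasserstein distance $W_1$, so the limit is centered.

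Second moments are lower semicontinuous. So is $-h$, as one sees by writing it through the relative entropy with respect to a density proportional to $e^{-|x|}$.

For $\Pi$, fix a coupling $Q$ of the $P_j$ with $D(Q\|P)<\infty$, and fix finite partitions of the $k$ copies of $\mathbb R^\ell$. Couple $X_j\sim P_j$ with $X_j^{(t)}\sim P_j^{(t)}$ so that $\mathbb E|X_j-X_j^{(t)}|\to0$. Draw the $k$ cell labels from $Q$. Then draw each $X_j^{(t)}$ independently from its conditional law given the cell of $X_j$.

This couples the $P_j^{(t)}$, with relative entropy at most $D(Q\|P)$ by data processing. Its cross moments converge to those of the cell means $\mathbb E[X_j\mid\text{cell}]$ under $Q$. As the partitions are refined, the cell means converge to $X_j$ in $L^2$. Hence $\liminf_t\Pi(P^{(t)})\ge\Pi(P)$.

*A minimizer can be made Gaussian.* Let $P$ attain the minimum $\mathcal L^*$. For independent $X_j,X_j'\sim P_j$, put $X_j^\pm=(X_j\pm X_j')/\sqrt2$. The conditional law of $X_j^-$ given $X_j^+$ is symmetric, and hence centered.

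Couple the $X_j^+$ within $\epsilon$ of optimally. Given their values, couple the conditional laws of the $X_j^-$ within $\epsilon$ of optimally, using a measurable selection. As in [2, Lemma 4], this defines a coupling of the pairs $(X_j,X_j')$.

The quadratic cost is invariant under the rotation. The relative entropy splits by the chain rule, and it is at least the sum of the relative entropies of the marginals on $X$ and $X'$. Since $2h(X_j)=h(X_j^+)+h(X_j^-|X_j^+)$, we obtain
$$2\mathcal L^*\ge\mathcal L\Big(\prod_jP_{X_j^+}\Big)+\mathbb E\,\mathcal L\Big(\prod_jP_{X_j^-|X_j^+}\Big)-2\epsilon\ge\mathcal L\Big(\prod_jP_{X_j^+}\Big)+\mathcal L^*-2\epsilon.$$
So $\prod_jP_{X_j^+}$ is again a minimizer. Iteration, the central limit theorem and lower semicontinuity yield a Gaussian minimizer. ∎

## Appendix C: Proof of Lemma 5

We use the following result of [10]. From a Turing machine, one can compute a finite two-player one-round game with two properties.

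- If the machine does not halt on the empty input, every finite-dimensional entangled strategy wins with probability at most $1/2$.
- If it halts, some finite-dimensional strategy wins with probability one, and this strategy is projective and consistent. Consistency means that its state $\psi$ and each of its projections $P$ satisfy $(P\otimes I)\psi=(I\otimes P)\psi$.

By adding answers that always lose, we may assume that every question has the same number $A_0\ge3$ of answers. Create a vertex for every triple (player, question, answer). For each player and question, create an edge containing its $A_0$ answers. For each losing pair of answers to a question pair of positive probability, create an edge containing these two vertices and $A_0-2$ new vertices. Finally, replace every vertex by $L$ copies. Statement 1) is clear.

Suppose that the machine halts. By consistency, the projections commute with the reduced state of $\psi$, so we may restrict them to its support. There, the two projections of any losing pair have product zero. Assign the complement of their sum to one of the new vertices, and zero to the others. Pass to real matrices by doubling the dimension. Giving the $l$-th copy of $v$ the projection $P_v\otimes e_le_l^\top$, where $e_l$ is the $l$-th coordinate vector of $\mathbb R^L$, proves Statement 2).

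Now suppose that the defect tends to zero along a sequence of assignments. For an edge $e$, put $S_e=\sum_{v\in e}P_v$. These matrices are uniformly bounded, so
$$\sum_{v\ne v'\in e}\tau[P_vP_{v'}]=\tau[S_e^2]-\tau S_e\to0.$$
Each summand is nonnegative and therefore tends to zero.

For a question edge $e$, sum the projections over the copies of each answer, and conjugate the sums by $\max\{S_e,I\}^{-1/2}$. Complete them to a measurement by adding the remainder to one answer. These changes tend to zero in $\|\cdot\|_1$. On a maximally entangled state, two real measurement operators $E,E'$ have joint probability $\tau[EE']$. The winning probability thus tends to one, so the machine halts. This proves Statement 3). ∎

## Appendix D: Proof of Lemma 6

Let $p\ge72N$. For $b\ge1$, we have $\phi(b)\ge0$ and hence $U(b)>-1+p/(1+b)$. Also, $U(17)\le3N+p/18$. So no global minimizer lies in $[1,8]$.

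Consider
$$\delta(p):=\min_{r\nu/3\le b\le1}U(b)-\min_{b\ge8}U(b).$$
At $p=72N$, we have $U(\nu)\le N\log(4/N)+72N\le-N$, so $\delta(72N)<0$. This value is bounded below uniformly in $\nu$. The function $\delta$ is continuous and increases at rate at least $\frac12-\frac19$. It therefore has a unique zero $p$, which is bounded uniformly in $\nu$. At this $p$, there is a global minimizer on each side of $[1,8]$.

On $[r\nu/3,r\nu]$,
$$(1+b)^2U'(b)=r+r/b-p\le1+6N-p<0,$$
so all minimizers exceed $r\nu$. For $b>r\nu$,
$$U'(b)=\frac{N(b-r\nu)}{b(b+\nu)}+\frac r{b(1+b)}-\frac p{(1+b)^2}.$$
Clearing denominators gives a cubic with leading coefficient $N$. Three minimizers would require five critical points, so there are exactly two.

The bound on the growth of $\delta$ makes its zero computable. Each of $b_\pm$ is the unique minimizer of a computable function on a computable compact interval, and is therefore computable. ∎

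## References

[1] L. Yu and V. Y. F. Tan, "Wyner's common information under Rényi divergence measures," *IEEE Trans. Inf. Theory*, vol. 64, no. 5, 2018.

[2] L. Yu and V. Y. F. Tan, "Corrections to 'Wyner's common information under Rényi divergence measures'," *IEEE Trans. Inf. Theory*, vol. 66, no. 4, 2020.

[3] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, no. 2, 1975.

[4] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, no. 6, 2020.

[5] L. Yu, "Rényi common information for doubly symmetric binary sources," arXiv:2407.06132, 2024.

[6] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[7] L. Yu, "Exact common information and exact channel synthesis for correlated discrete sources," arXiv:2609.24120, 2026.

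[8] W. Liu, G. Xu, and B. Chen, "The common information of N dependent random variables," arXiv:1010.3613, 2010.

[9] J. Liu, T. A. Courtade, P. Cuff, and S. Verdú, "Information-theoretic perspectives on Brascamp–Lieb inequality and its reverse," arXiv:1702.06260, 2017.

[10] Z. Ji, A. Natarajan, T. Vidick, J. Wright, and H. Yuen, "MIP\* = RE," arXiv:2001.04383, 2020.

[11] S. Nakamura and H. Tsuji, "A generalized Legendre duality and Gaussian saturation," preprint, 2024.

[12] T. A. Courtade and E. Wang, "Generalized Blaschke–Santaló-type inequalities, without symmetry restrictions," arXiv:2509.08998, 2025.

[13] Y. Geng and C. Nair, "The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages," *IEEE Trans. Inf. Theory*, vol. 60, no. 4, 2014.

[14] A. Acín, T. Fritz, A. Leverrier, and A. B. Sainz, "A combinatorial approach to nonlocality and contextuality," *Commun. Math. Phys.*, vol. 334, 2015.

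[15] R. Bhatia and F. Kittaneh, "On the singular values of a product of operators," *SIAM J. Matrix Anal. Appl.*, vol. 11, no. 2, 1990.
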